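# Length and Oscillation of the Quasi-Stationary Path of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

As the temperature in simulated annealing falls, the equilibrium distribution of the chain traces a path. If moves are generated with symmetric weights, each probability along this path has at most one turning point. We determine how long the path can be when symmetry is dropped. For $s$ configurations and temperature-independent weights on a strongly connected graph, the worst-case $L_1$ length is $s^{\Theta(\log s)}$. The probability of a unique global optimum can swing between nearly 0 and nearly 1 that many times, though only if some moves are generated with extremely small probability. With equal weights and at most three moves per configuration, the worst-case length is $\Theta(s)$, against $\Theta(\log s)$ under symmetry. The general upper bound rests on a combinatorial theorem: when arc lengths are affine in one parameter, the length of a minimum spanning arborescence has at most $s^{O(\log s)}$ linear pieces. This is sharp up to the constant in the exponent.

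## 1. Introduction

Simulated annealing [2] minimizes a cost function by proposing random moves and accepting uphill moves with a probability that falls with the temperature. Mitra, Romeo and Sangiovanni-Vincentelli [1] analyzed it through its *quasi-stationary distributions*, the equilibria obtained by freezing the temperature. They showed that cooling increases the quasi-stationary probability of every optimal configuration. The probability of any other configuration either decreases throughout, or increases until a critical temperature and decreases afterwards. Consequently the quasi-stationary distribution travels a finite total distance. This fact underlies both their convergence theorem and their finite-time estimate.

The argument assumes that the weights used to generate moves are symmetric, a restriction that [1] regards as mild. We ask how much depends on it. *Without symmetry, how far can the quasi-stationary distribution travel, and how often can cooling make it abandon the optimum and then return?*

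Let $V$ be the $L_1$ length of the quasi-stationary path. We prove that the supremum of $V$, over instances with $s$ configurations and fixed weights on a strongly connected graph, is as follows.

| | Symmetric weights | General weights |
|---|---|---|
| Equal weights, at most three moves per configuration | $\Theta(\log s)$ | $\Theta(s)$ |
| Weights of any size | $\Theta(s)$ | $s^{\Theta(\log s)}$ |

The last entry is the main result. Its upper bound is independent of the costs and the weights. Its lower bound comes from instances in which the probability of the unique optimum alternates $s^{\Omega(\log s)}$ times between nearly 0 and nearly 1. The annealing chain itself follows these swings under a sufficiently slow logarithmic schedule. Such instances necessarily have extremely small generation probabilities.

The upper bound reduces to counting the linear pieces in the parametric minimum spanning arborescence problem. We show that there are at most $s^{O(\log s)}$.

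The closest earlier result on $V$ is due to Anily and Federgruen [3], whose work gives finiteness without symmetry. Counting terms in the tree formula for the equilibrium gives the bound $2s^{s-1}$. The theory of Hajek [4] and Catoni [5] allows asymmetric weights but concerns the limit of low temperature. Short cooling schedules for Gibbs distributions are studied in [6], and turning points of steady states under a force applied equally to several edges in [7].

On the combinatorial side, parametric undirected spanning trees have polynomially many pieces (see [12]). Parametric shortest paths have $s^{\Theta(\log s)}$, by work of Gusfield [8] and Carstensen [9]; see also [10, 11]. Gusfield's upper bound extends to problems with small monotone circuits [13], but arborescences have no such circuits [14]. Our starting point is instead Lovász's parallel form [16, 17] of Edmonds' algorithm [15]. It has $O(\log s)$ phases of shortest-path computation, so applying Gusfield's bound in each phase would give $s^{O(\log^2 s)}$. The new step is to make do with a constant number of min-plus matrix products per phase. Counting pieces by following a parallel computation is an idea of Mulmuley [18], and overlapping the phases to save a logarithm has precedents for undirected trees [19]. To our knowledge, the sharp bound for arborescences has not appeared before.

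## 2. Preliminaries

An *instance* consists of a set $S$ of $s\ge2$ configurations, a cost $c:S\to\mathbb R$, and weights $g(i,j)\ge0$ with $g(i,i)=0$. The directed graph $G$ of pairs with positive weight is assumed to be strongly connected. From $i$, the move to $j$ is proposed with probability
$$q_{ij}=g(i,j)/g(i),\qquad g(i)=\sum_j g(i,j).$$
Let $w$ be the least positive $q_{ij}$. The weights are *symmetric* if $g(i,j)=g(j,i)$ for all $i,j$, and *equal* if they all lie in $\{0,1\}$.

We use the inverse temperature $\beta=1/T$. The transition matrix $P(\beta)$ has off-diagonal entries
$$P_{ij}(\beta)=q_{ij}e^{-\beta b_{ij}},\qquad b_{ij}=(c(j)-c(i))^+ . \tag{2.1}$$
It is irreducible, and its stationary distribution $\pi(\beta)$ is the quasi-stationary distribution. With $\|\cdot\|$ the $L_1$ norm, put
$$V=\int_0^\infty\|\pi'(\beta)\|\,d\beta . \tag{2.2}$$
Equivalently, $V$ is the supremum of $\sum_m\|\pi(\beta_{m+1})-\pi(\beta_m)\|$ over increasing sequences $(\beta_m)$. This is the sum estimated in Proposition 5.1 of [1].

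An *in-tree*, or spanning arborescence, with root $\rho$ is a set of $s-1$ arcs along which every vertex reaches $\rho$. It has exactly one arc leaving each vertex other than $\rho$. The Markov chain tree formula [20, Chapter 6] states that
$$\pi_i(\beta)\ \propto\sum_{\omega\text{ with root }i}\ \prod_{(u,v)\in\omega}P_{uv}(\beta), \tag{2.3}$$
where $\omega$ ranges over the in-trees of $G$. Counting all roots, there are at most $s^{s-1}$ in-trees.

## 3. The Quasi-Stationary Path and Its Elementary Properties

This section settles the symmetric case and reduces the general case to a counting problem. The arguments are standard.

### 3.1 Exponential Families

Let $\Omega$ have $M$ elements, and let $\mu(\beta)$ be the distribution with $\mu_x(\beta)\propto A_xe^{-\beta H_x}$, where $A_x>0$. Define its length $V(\mu)$ as in (2.2).

Each $\ln\mu_x$ is concave in $\beta$, so the variation of $\mu_x$ is $2\sup\mu_x-\mu_x(0)-\mu_x(\infty)$. Summing over $x$,
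$$V(\mu)=2\Big(\sum_x\sup_{\beta\ge0}\mu_x(\beta)-1\Big). \tag{3.1}$$

**Proposition 3.1.** Let $K$ be the number of linear pieces of $\min_x(\beta H_x-\ln A_x)$ on $(0,\infty)$. Then
$$V(\mu)\le\min\Big\{2(M-1),\ \ 2\ln\frac{\sum_xA_x}{\min_xA_x},\ \ 4K\ln M\Big\}.$$

**Proof.** The first bound follows from (3.1).

For the second, order $\Omega$ so that $H_1\le\dots\le H_M$, and put $\Sigma_k=A_1+\dots+A_k$. For $k\ge2$ and $\beta\ge0$,
$$\mu_k(\beta)\le A_k/\Sigma_k\le\ln(\Sigma_k/\Sigma_{k-1}).$$
Substitute this and $\mu_1\le1$ in (3.1).

For the third, fix a linear piece and an element $y$ attaining the minimum on it. On this piece the ratios $r_x=A_xe^{-\beta H_x}/(A_ye^{-\beta H_y})$ are at most 1. Let $Z$ be their sum, and let $Z_+$ and $Z_-$ be the sums of the strictly increasing and strictly decreasing ones. Since $\mu_x=r_x/Z$ and $Z\ge1+Z_\pm$,
$$\|\mu'\|\le\frac{2\sum_x|r_x'|}{Z}\le\frac{2Z_+'}{1+Z_+}-\frac{2Z_-'}{1+Z_-}.$$
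As $1\le1+Z_\pm\le M$, the integral over the piece is at most $4\ln M$. □

### 3.2 Symmetric Weights

**Proposition 3.2.** For symmetric weights, $V\le2(s-1)$. If the weights are also equal, $V\le4\ln s$. Both bounds are sharp up to a constant factor, even with at most two moves per configuration.

**Proof.** Detailed balance gives $\pi_i(\beta)\propto g(i)e^{-\beta c(i)}$, so Proposition 3.1 gives the upper bounds.

For sharpness, take $S=\{1,\dots,s\}$ with $s\ge3$ and $c(k)=R^k$. Evaluate $\pi_k$ at $\beta=R^{-k-1/2}$ and let $R\to\infty$. On a cycle with equal weights the limit is $1/k$. On a path with $g(k,k+1)=g(k+1,k)=R^k$ it is 1 for each $k<s$. Now apply (3.1). □

### 3.3 General Weights

Give each arc $(i,j)$ of $G$ the length $\beta b_{ij}-\ln q_{ij}$. Let $K$ be the number of linear pieces, for $\beta>0$, of the minimum length of an in-tree with any root.

**Proposition 3.3.** For every instance,
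$$V\le2\ln s+2(s-1)\ln(1/w), \tag{3.2}$$
$$V\le4Ks\ln s. \tag{3.3}$$

**Proof.** Let $\Omega$ be the set of in-trees, with $A_\omega=\prod_{(i,j)\in\omega}q_{ij}$ and $H_\omega=\sum_{(i,j)\in\omega}b_{ij}$. By (2.3), $\pi(\beta)$ is the law of the root under $\mu(\beta)$, so $V\le V(\mu)$.

For a fixed root $\rho$, the $A_\omega$ sum to at most $\prod_{i\ne\rho}\sum_jq_{ij}=1$. Also $A_\omega\ge w^{s-1}$ and $M\le s^{s-1}$. Both bounds now follow from Proposition 3.1. □

A bound free of the weights therefore follows from a bound on $K$.

## 4. Minimum In-Trees Depending on a Parameter

We compute the minimum length of an in-tree in $\lceil\log_2s\rceil$ phases. Each phase will multiply the number of linear pieces by at most a polynomial in $s$.

### 4.1 Notation

Fix a root $\rho$. A *length matrix* is a function $d:S\times S\to[0,\infty]$ with zero diagonal, such that every vertex has a path of finite length to $\rho$. Paths are simple, and the *interior* of a path is its set of vertices other than the two ends. Write $d(\Gamma)$ for the length of a path $\Gamma$ and $\operatorname{dist}_d$ for the matrix of shortest distances. Minima and inequalities between matrices are entrywise.

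Let $\operatorname{opt}(d)$ be the minimum length of an in-tree with root $\rho$. Since lengths are nonnegative, it is also the minimum total length of *any* set of arcs through which all vertices can reach $\rho$.

The min-plus powers of a matrix $E$ are
$$E^{(p)}(u,x)=\min_{u=u_0,u_1,\dots,u_p=x}\ \sum_{t=1}^pE(u_{t-1},u_t).$$

### 4.2 A Reduction Step

The following is a version of the step in [16, 17]. It contracts no vertices and needs only partial knowledge of the distances.

**Proposition 4.1.** Let $d$ be a length matrix. Let $B_1,\dots,B_p$ be disjoint subsets of $S\setminus\{\rho\}$, with $o_k\in B_k$ such that $\operatorname{dist}_d(v,o_k)=0$ for all $v\in B_k$. Let $D\ge\operatorname{dist}_d$ be a matrix with zero diagonal such that
$$D(o_k,x)\le d(\Gamma)\quad\text{for every path $\Gamma$ from $o_k$ to $x$ with interior in $B_k$}. \tag{4.1}$$
Put $\delta_k=\min_{x\notin B_k}D(o_k,x)$. Obtain $d'$ from $d$ by replacing each row $o_k$ with
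$$d'(o_k,x)=(D(o_k,x)-\delta_k)^+ .$$
Then each $\delta_k$ is finite, $d'\le d$, and
$$\operatorname{opt}(d)=\operatorname{opt}(d')+\sum_k\delta_k. \tag{4.2}$$

**Proof.** A path of finite length from $o_k$ to $\rho$ must leave $B_k$, so $\delta_k<\infty$ by (4.1). Applying (4.1) to single arcs gives $d'\le d$.

Take an optimal in-tree for $d'$. It has one arc $(o_k,x)$ leaving each $o_k$, and
$$\operatorname{dist}_d(o_k,x)\le D(o_k,x)\le d'(o_k,x)+\delta_k .$$
Replace each of these arcs by a shortest $d$-path. All vertices can still reach $\rho$, which proves "$\le$" in (4.2).

For the converse, let $d^k$ be $d$ with only the rows $o_1,\dots,o_k$ replaced. Take an optimal in-tree for $d^{k-1}$. Let $\Gamma$ be its path from $o_k$ to the first vertex $x$ outside $B_k$. The arcs of $\Gamma$ have their tails in $B_k$, where the rows of $d^{k-1}$ and $d$ agree. By (4.1),
$$d^k(o_k,x)=D(o_k,x)-\delta_k\le d^{k-1}(\Gamma)-\delta_k .$$
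Delete the arcs of $\Gamma$ from the tree. Then insert $(o_k,x)$ and all arcs of zero $d$-length.

The tree path from $x$ to $\rho$ is intact, so $o_k$ reaches $\rho$. Every vertex of $B_k$ reaches $o_k$ along arcs of length zero. Every other vertex can follow its old tree path until it meets $B_k$ or $\rho$. Since $d^k\le d^{k-1}\le d$, the new set of arcs shows that
$$\operatorname{opt}(d^k)\le\operatorname{opt}(d^{k-1})-\delta_k .$$
Summing over $k$ completes the proof. □

### 4.3 The Phases

At the start of phase $j=0,1,\dots$ we hold a length matrix $d_j$, an auxiliary matrix $D_{j-1}$, and a partition of $S$ into *blocks*. Each block has a distinguished member, its *center*, and each vertex has a *mass*, which is used only in the analysis. Initially $d_0=D_{-1}=d$, the blocks are singletons, and all masses are 1.

In phase $j$, a block is *small* if it does not contain $\rho$ and has fewer than $2^{j+1}$ vertices. The phase has four steps. All ties are broken by a fixed ordering of $S$.

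1. Set $D_j=\big(\min(d_j,D_{j-1})\big)^{(19)}$.
2. Apply Proposition 4.1 to $d_j$, $D_j$ and the small blocks $B_k$ with their centers $o_k$. Call the resulting matrix $d_{j+1}$. Choose $x_k\notin B_k$ attaining $\delta_k$, so that $d_{j+1}(o_k,x_k)=0$.
3. Reset the mass of each $o_k$ to $4^{j+1}$.
4. Draw an arrow from each small block $B_k$ to the block containing $x_k$, and merge each connected group of blocks. Within a group, the arrows lead either to a single block with no arrow or to a single cycle. Keep the center of that block, or of one block on that cycle.

We must show that step 1 supplies enough paths for step 2. A path can become shorter only through a vertex whose row has been replaced. A small block contains few vertices whose rows were replaced recently, and the effects of older replacements have had several phases to spread. The masses make this precise.

**Proposition 4.2.** After step 1 of phase $j$:

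(i) Every vertex has $d_j$-distance zero to the center of its block. The vertex $\rho$ is a center, and every block not containing it has at least $2^j$ vertices.

(ii) Every small block has total mass less than $8\cdot4^j$.

(iii) $D_j\ge\operatorname{dist}_{d_j}$, and $D_j(u,x)\le d_j(\Gamma)$ for every path $\Gamma$ from $u$ to $x$ whose interior has mass less than $8\cdot4^j$.

In particular, the hypotheses of Proposition 4.1 hold in step 2.

**Proof.** For $j=0$, (i) and (ii) are immediate. A path as in (iii) has at most eight arcs, so (iii) also holds. Assume the statements for the phases before $j$, where $j\ge1$.

(i) Zero distances persist because $d_j\le d_{j-1}$. Each arrow drawn in phase $j-1$ gives distance zero from one center to the next, so every vertex has distance zero to its new center. The block of $\rho$ has no outgoing arrow and keeps its center. Any other new block is either an old block that was not small, or a union of at least two blocks of size at least $2^{j-1}$. In both cases it has at least $2^j$ vertices.

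(ii) Let $B$ be small and $1\le i\le j$. The vertices of $B$ with mass $4^i$ were centers of distinct small blocks in phase $i-1$. Those blocks lie in $B$ and have at least $2^{i-1}$ vertices each. Hence there are fewer than $2^{j+2-i}$ such vertices, and the mass of $B$ is less than
$$2^{j+1}+\sum_{i=1}^j2^{j+2-i}\,4^i<8\cdot4^j .$$

(iii) Put $E=\min(d_j,D_{j-1})$. Since $D_{j-1}\ge\operatorname{dist}_{d_{j-1}}\ge\operatorname{dist}_{d_j}$, we have $E\ge\operatorname{dist}_{d_j}$. The triangle inequality gives $D_j\ge\operatorname{dist}_{d_j}$.

Now let $\Gamma$ have interior mass less than $8\cdot4^j$. Call a vertex *fresh* if its row was replaced in phase $j-1$. Fresh vertices have mass $4^j$, so at most seven lie in the interior of $\Gamma$. Allowing for the first vertex, at most eight arcs of $\Gamma$ have a fresh tail. Removing these arcs leaves at most eight subpaths, because if eight arcs are removed then one of them is the first arc. On these subpaths, arc lengths and interior masses are the same as after step 1 of phase $j-1$.

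Walk along each subpath, adding up the masses of its interior vertices. Whenever the total reaches $8\cdot4^{j-1}$, cut at the current vertex and reset the total to zero. Each resulting segment has interior mass less than $8\cdot4^{j-1}$. Each cut uses up at least $8\cdot4^{j-1}$ of the interior mass of $\Gamma$, so there are at most three cuts in all.

Thus $\Gamma$ is a concatenation of at most $8+8+3=19$ parts. Each is a single arc, or a segment to which (iii) for phase $j-1$ applies. In either case the entry of $E$ between its ends is at most its $d_j$-length. As $E$ has zero diagonal, $E^{(19)}(u,x)\le d_j(\Gamma)$. □

Let $J=\lceil\log_2s\rceil$. By (i), only the block of $\rho$ remains at the start of phase $J$, so $\operatorname{opt}(d_J)=0$. By (4.2), $\operatorname{opt}(d)$ is the sum of all the numbers $\delta_k$ produced in phases $0,\dots,J-1$.

### 4.4 The Upper Bounds

**Theorem 4.1.** Consider a directed graph on $s\ge2$ vertices, all of which can reach $\rho$, with arc lengths affine in a real parameter $\beta$. The minimum length of an in-tree with root $\rho$ has at most
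$$(2s)^{23\lceil\log_2s\rceil}$$
linear pieces.

**Proof.** Choose a bounded open interval $I$ containing all breakpoints. Adding a constant to every arc length changes all in-trees equally, so we may assume that the lengths are nonnegative on $I$. Give absent arcs infinite length, and run the phases for each $\beta\in I$.

Call an open interval *regular for phase $j$* if, throughout it:

- the blocks and centers at the start of phase $j$ are constant;
- each entry of $d_j$ and $D_{j-1}$ is affine or identically infinite;
- the sum of the $\delta_k$ from earlier phases is affine.

The interval $I$ is regular for phase 0.

On an interval regular for phase $j$, each finite entry of $D_j$ is the minimum of at most $2^{19}s^{18}$ affine functions. Cutting at the breakpoints of all entries leaves at most $2^{19}s^{20}$ subintervals, on which the finite entries of $D_j$ are affine. Cut each of these again wherever two non-identical finite entries in one row of $D_j$ are equal. This gives at most $s^3$ parts for each subinterval.

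On each part, the ordering within every row of $D_j$ is constant. Hence the $x_k$ are constant, the $\delta_k$ are affine, and each difference $D_j(o_k,x)-\delta_k$ has constant sign. The part is therefore regular for phase $j+1$.

Each phase thus multiplies the number of intervals by at most $2^{19}s^{23}\le(2s)^{23}$. After $J$ phases, the intervals cover all but finitely many points of $I$, and the optimum is affine on each. □

**Theorem 4.2.** Every instance with $s$ configurations satisfies
$$V\le4s^2(\ln s)\,(2s)^{23\lceil\log_2s\rceil}=s^{O(\log s)} .$$

**Proof.** For each root the optimum is concave in $\beta$. By Theorem 4.1 it is the minimum of at most $(2s)^{23J}$ affine functions. Minimizing over the $s$ roots gives $K\le s(2s)^{23J}$. Apply (3.3). □

## 5. Oscillating Instances

We now show that Theorem 4.2 has the right form. The first step is to make the probability of the optimum imitate a ratio of sums over paths.

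### 5.1 From Networks to Instances

A *network* is an acyclic directed graph, possibly with parallel arcs, with three distinct marked vertices $\sigma,t_0,t_1$. No arc leaves $t_0$ or $t_1$. Each arc $a$ has a weight $\alpha_ae^{-\lambda b_a}$, where $\alpha_a>0$ and $b_a\in\mathbb R$. The *size* of the network is its number of vertices plus its number of arcs.

The weight of a path is the product of its arc weights. Let $F_l(\lambda)$ be the total weight of the paths from $\sigma$ to $t_l$. We assume $F_0+F_1>0$ and put $f=F_1/(F_0+F_1)$.

**Proposition 5.1.** Let a network of size less than $s$, real numbers $\lambda_1<\dots<\lambda_N$, and $\varepsilon>0$ be given. There is an instance with $s$ configurations, $g(i,j)>0$ for all $i\ne j$, and a unique least-cost configuration $i^*$, such that
$$|\pi_{i^*}(\hat\beta_k)-f(\lambda_k)|<\varepsilon\qquad(k=1,\dots,N)$$
for some $0<\hat\beta_1<\dots<\hat\beta_N$.

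**Proof.** Add isolated vertices to make the size $s-1$. A translation of $\lambda$ can be absorbed in the $\alpha_a$, so assume $\lambda_1>0$ and take $\hat\beta_k=\lambda_k$.

Choose integers $h(v)$ that increase strictly along arcs, with $h(t_0)=h(t_1)$. Multiplying the weight of each arc $(u,v)$ by $(\eta e^{-C\lambda})^{h(v)-h(u)}$ multiplies $F_0$ and $F_1$ by the same factor. Taking $C$ large and $\eta$ small, we may therefore assume, without changing $f$, that all $b_a\ge0$ and $\sum_a\alpha_a\le\theta$. Here $\theta\in(0,1)$ can be prescribed freely.

The configurations are the vertices of the network, its arcs, and one further configuration $z$. An arc $a$ has cost $b_a$, the vertices $t_0,t_1$ have cost $-\Lambda<0$, and everything else has cost 0. Moves are proposed as follows.

- A vertex $u\ne t_0,t_1$ proposes each outgoing arc $a$ with probability $\alpha_a$, and otherwise proposes $z$.
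- An arc proposes its head.
- The vertices $t_0$ and $t_1$ propose $z$, and $z$ proposes $\sigma$.

Every configuration leads to $z$. The stationary distribution is therefore unique, and proportional to the mean occupation times during an excursion from $z$.

At a vertex $u\ne t_0,t_1$, the probability $p_u$ of moving lies in $[1-\theta,1]$. An excursion follows a given path from $\sigma$ to $t_l$ with probability equal to the weight of that path divided by the product of the $p_u$ along it. Hence it reaches $t_l$ with a probability $\tilde F_l$ that is independent of $\Lambda$ and satisfies
$$F_l\le\tilde F_l\le(1-\theta)^{-s}F_l .$$
Once there, it stays for $e^{\beta\Lambda}$ steps on average. The mean time spent elsewhere is at most $s/(1-\theta)$, since an excursion enters no configuration twice. Thus, for $\beta>0$,
$$\pi_{t_1}(\beta)\longrightarrow\tilde F_1/(\tilde F_0+\tilde F_1)\qquad(\Lambda\to\infty).$$
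Choosing $\theta$ small and then $\Lambda$ large gives the $N$ required inequalities with $i^*=t_1$.

Finally, lower $c(t_1)$ slightly and mix the proposals with a small multiple of the uniform proposal. The stationary distribution is continuous at any stochastic matrix for which it is unique, so the inequalities persist. □

### 5.2 Weights of Any Size

We use the following published result. It is due to Carstensen [9]; a detailed proof is in [11, Theorem 1].

**Theorem 5.1.** There is a constant $C_0>0$ such that, for all large $n$, some acyclic directed graph on $n$ vertices, without parallel arcs, has the following property. For suitable arc lengths affine in $\lambda$, the distance between two given vertices $\sigma,t$ has at least $n^{C_0\ln n}$ linear pieces.

**Theorem 5.2.** There is a constant $C_1>0$ such that the following holds for all large $s$ and every $\varepsilon>0$. Some instance with $s$ configurations, all off-diagonal weights positive, and a unique least-cost configuration $i^*$ has inverse temperatures
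$$0<\hat\beta_1<\dots<\hat\beta_N,\qquad N\ge s^{C_1\ln s},$$
at which $\pi_{i^*}$ is alternately below $\varepsilon$ and above $1-\varepsilon$. Consequently the supremum of $V$ over instances with $s$ configurations is $s^{\Theta(\log s)}$.

**Proof.** Take the graph of Theorem 5.1 with $n=\lfloor\sqrt s\rfloor-1$, and delete any arcs leaving $t$. Let its distance function have $L$ pieces, and choose $\lambda_1<\dots<\lambda_L$ in their interiors. After a small generic perturbation of the constant terms, the shortest path $\Gamma_k$ at $\lambda_k$ is unique and is one of the originally shortest paths. The lengths of these paths have different slopes, so $\Gamma_k\ne\Gamma_{k+1}$.

There are fewer than $n^2$ arcs. Hence some arc $a=(u,v)$ lies on exactly one of $\Gamma_k,\Gamma_{k+1}$ for at least $(L-1)/n^2$ values of $k$. Pass to a subsequence of length $N\ge(L-1)/n^2$ along which membership of $a$ alternates.

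Form a network from two copies of the graph without $a$, numbered 0 and 1. Insert $a$ from copy 0 of $u$ to copy 1 of $v$. The source is copy 0 of $\sigma$, and $t_l$ is copy $l$ of $t$. Paths to $t_1$ correspond to the original paths that use $a$, and paths to $t_0$ to those that avoid it. The size is at most $n^2+n<s$.

Give an arc of length $\ell(\lambda)$ the weight $e^{-R\ell(\lambda)}$. As $R\to\infty$, $f(\lambda_k)$ tends to 1 if $a\in\Gamma_k$ and to 0 otherwise. Fix a large $R$ and apply Proposition 5.1 to obtain the instance.

Taking $\varepsilon=1/4$ gives $V\ge N-1$. Theorem 4.2 supplies the upper bound. □

By (3.3), these instances also show that Theorem 4.1 is sharp up to the constant in the exponent. By (3.2), they must have $\ln(1/w)\ge s^{\Omega(\log s)}$.

### 5.3 Equal Weights

Dropping symmetry has a large effect even when no generation probability is small.

**Proposition 5.2.** Among instances with equal weights and at most three moves per configuration, the supremum of $V$ is $\Theta(s)$.

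**Proof.** The upper bound is (3.2) with $w\ge1/3$.

For the lower bound, let $s\ge7$ and $n=\lfloor(s-3)/2\rfloor$. Take configurations $z,t_0,t_1,u_1,\dots,u_n,v_1,\dots,v_n$ and the arcs
$$z\to u_1,\quad u_k\to z,\quad u_k\to v_k,\quad u_k\to u_{k+1}\ (k<n),\quad v_k\to t_{k\bmod2},\quad t_l\to z .$$
If $s$ is even, subdivide $z\to u_1$ once. Put $c(v_k)=R^{-k}$ and $c(t_0)=c(t_1)=-\Lambda$. All other costs are 0.

Take $\beta=R^{k-1/2}$, with $1\le k\le n$, and let $R\to\infty$. The probability of accepting $u_j\to v_j$ tends to 0 for $j<k$ and to 1 for $j\ge k$. In the limit, an excursion from $z$ reaches $u_k$ with positive probability, and can reach $\{t_0,t_1\}$ only through $u_k$. From $u_k$ it does so with probability $1/2$, because at each $u_j$ with $j\ge k$ the moves to $v_j$ and $z$ are equally likely. It goes directly to $v_k$ with probability at least $1/3$. So $t_{k\bmod2}$ receives at least two thirds of the visits to $\{t_0,t_1\}$.

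As in Proposition 5.1, taking $R$ and then $\Lambda$ large gives $\pi_{t_{k\bmod2}}(R^{k-1/2})>5/8$ for every $k$. Consecutive distributions in this list are at distance at least $1/2$, so $V\ge(n-1)/2$. □

## 6. Finite-Time Behavior and Critical Temperatures

We turn to the two subjects with which the quasi-stationary path is connected in [1].

### 6.1 The Law of the Annealing Chain

For a nondecreasing sequence $\beta_m=1/T_m$, let $\nu(m)$ be the law of the chain at time $m$, and put $P(m,m')=P(\beta_m)\cdots P(\beta_{m'-1})$. Dobrushin's coefficient
$$\tau_1(Q)=\tfrac12\max_{i,j}\sum_k|Q_{ik}-Q_{jk}|$$
satisfies $\|\xi Q\|\le\tau_1(Q)\|\xi\|$ whenever $Q$ is stochastic and the entries of $\xi$ sum to zero [1, Theorem 6.1].

**Proposition 6.1.** (i) Suppose that $0=m_0<m_1<\cdots$ is a finite or infinite sequence with $\tau_1(P(m_k,m_{k+1}))\le1/2$ for each $k$. Then
$$\sum_k\|\nu(m_k)-\pi(\beta_{m_k})\|\le4+2V,\qquad\sum_k\|\nu(m_{k+1})-\nu(m_k)\|\le8+5V .$$
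Both sums are therefore at most $s^{O(\log s)}$.

(ii) Take an instance from Theorem 5.2 and $T_m=\gamma/\ln(m+2)$. For all large $\gamma$ there are times $m_1<\dots<m_N$ as in (i) at which $\nu_{i^*}$ is alternately below $\varepsilon$ and above $1-\varepsilon$, for every initial law.

**Proof.** (i) We use the recursion of [1, Section 6]. The vectors $\xi_m=\nu(m)-\pi(\beta_m)$ satisfy
$$\xi_{m+1}=\xi_mP(\beta_m)+\pi(\beta_m)-\pi(\beta_{m+1}).$$
Hence $\|\xi_{m_{k+1}}\|\le\frac12\|\xi_{m_k}\|+V_k$, where $V_k$ is the length of the quasi-stationary path between $\beta_{m_k}$ and $\beta_{m_{k+1}}$. Summing, with $\|\xi_0\|\le2$ and $\sum_kV_k\le V$, gives the first bound. The second follows by the triangle inequality.

(ii) Put $m_k=\lfloor e^{\gamma\hat\beta_k}\rfloor$ for $k\ge1$ and let $\gamma\to\infty$. Then $m_k-m_{k-1}\to\infty$. For fixed $p$, the product of the last $p$ factors of $P(m_{k-1},m_k)$ tends to $P(\hat\beta_k)^p$. The matrix $P(\hat\beta_k)$ is primitive, since $s\ge3$ and its off-diagonal entries are positive. As $p$ is arbitrary, every row of $P(m_{k-1},m_k)$ tends to $\pi(\hat\beta_k)$. This gives both the condition on $\tau_1$ and the alternation. □

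### 6.2 Critical Temperatures

Let $\kappa(s)$ be the largest number of sign changes of any $\pi_i'$ in an instance with $s$ configurations. With symmetric weights there is at most one [1], whereas Theorem 5.2 gives $\kappa(s)\ge s^{\Omega(\log s)}$.

Theorem 4.2 limits the number of swings of amplitude $\varepsilon$ to $s^{O(\log s)}/\varepsilon$. It does not bound $\kappa(s)$, which also counts arbitrarily small swings. An argument of Koiran and Tavenas [22, 23], combined with Proposition 5.1, shows what such a bound would entail.

An *algebraic branching program* is an acyclic graph whose arcs are labeled by variables or real constants. It computes the sum, over paths between two marked vertices, of the products of the labels.

**Proposition 6.2.** If the permanent has algebraic branching programs of polynomial size, then $\kappa(s)\ge2^{s^{C_2}}$ for some $C_2>0$ and all large $s$.

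**Proof.** By Valiant's completeness theorem [21], a Boolean sum of a polynomial-size formula is the permanent of a polynomial-size matrix of variables and constants. Under the hypothesis, therefore,
$$\sum_{u\in\{0,1\}^n}\ \prod_{i=0}^{n-1}(1-u_i+u_ix_i)\prod_{i,j=0}^{n-1}(1-u_iu_j+u_iu_jy_{ij})$$
has a program of size $n^{O(1)}$. Substitute $x_0=-e^\lambda$, $x_i=e^{2^i\lambda}$ for $i\ge1$, and $y_{ij}=e^{-2^{i+j+1}}$. The result is
$$Q(\lambda)=\sum_{k=0}^{2^n-1}(-1)^ke^{k\lambda-2k^2}.$$
For integers $0\le l<2^n$, the number $Q(4l)=e^{2l^2}\sum_k(-1)^ke^{-2(k-l)^2}$ has sign $(-1)^l$, because $2\sum_{r\ge1}e^{-2r^2}<1$.

Delete arcs labeled zero and arcs leaving the final vertex. Double each vertex to record the parity of the number of negative labels used so far, and replace the labels by their absolute values. This gives a network of size $n^{O(1)}$ with $F_0-F_1=Q$. By Proposition 5.1, for every $s$ exceeding this size there is an instance in which $\pi_{i^*}-1/2$ alternates in sign at $2^n$ temperatures. Hence $\kappa(s)\ge2^n-2$. □

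A quasi-polynomial bound on the number of *all* critical temperatures would thus imply a superpolynomial branching-program lower bound for the permanent.

### 6.3 Discussion

The upper bounds in Proposition 3.3 and Theorem 4.2 never use the fact that $b_{ij}$ comes from a cost function. They hold for every irreducible chain with off-diagonal entries $q_{ij}e^{-\beta b_{ij}}$, where $q$ is stochastic and $b_{ij}\ge0$. The lower bounds need only the Metropolis form (2.1).

The oscillations also leave no trace in the limit of low temperature. In the instances of Theorem 5.2, the in-tree that joins every configuration directly to $i^*$ has $H_\omega=0$, while every in-tree with another root has $H_\omega>0$. Hence $\pi_{i^*}(\beta)\to1$, just as under symmetry.

## 7. Concluding Remarks

Without symmetric weights, the worst-case length of the quasi-stationary path grows faster than any polynomial in the number of configurations, yet remains quasi-polynomial. It has the same order, $s^{\Theta(\log s)}$, as the number of pieces of a parametric minimum arborescence.

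We leave three questions open.

1. What is the constant in the exponent? In particular, is it the same for arborescences as for shortest paths?
2. How does the worst-case length depend jointly on $s$ and $w$? For equal weights and unrestricted degree, our bounds are $\Omega(s)$ and $O(s\log s)$.
3. Can one prove, with no complexity hypothesis, that $\kappa(s)$ grows faster than $s^{O(\log s)}$?
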